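# THE EXACT CONVERGENCE DOMAIN OF THE METHOD OF TANGENT HYPERBOLAS FOR QUADRATIC OPERATORS WITH A CONCAVE INVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let F be a quadratic operator on a Banach space ordered by a closed normal cone. Let D be a connected component of the set where F′ is invertible, and assume that D contains a zero of F and that the local inverses of F on D are concave. We prove that the method of tangent hyperbolas (Halley's method) converges to this zero if and only if it starts in D. No smallness condition of Kantorovich type is needed. The convergence is in norm, and it is cubic after an explicit number of steps. The same holds for the Chebyshev–Halley method with parameter β when 1/2 ≤ β ≤ 3/2, and for no other β. In particular, if an algebraic Riccati equation in Hilbert space has a bounded nonnegative quadratic coefficient, a bounded constant term and a stabilizing solution, then the method converges to that solution precisely from the stabilizing initial guesses.

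AMS (MOS) Subject Classification: 65J15, 47J25, 47H07, 15A24.

Key Words and Phrases: ordered Banach space, method of tangent hyperbolas, global convergence, quadratic operator, Riccati equation.

## 1. Introduction

Let E be a real Banach space and let F: E → E be twice Fréchet-differentiable. Given a solution $x^*$ of

$$F(x)=0, \tag{1}$$

we ask for the set of all points $x_0$ from which the method of tangent hyperbolas

$$x_{n+1}=x_n-\Big[F'(x_n)-\tfrac12F''(x_n)F'(x_n)^{-1}F(x_n)\Big]^{-1}F(x_n)\qquad(n\ge0) \tag{2}$$

converges to $x^*$.

The classical theorems [12], [17] assume that F″ is Lipschitz. Argyros [1] proposed a Lipschitz condition centered at $x_0$, and further conditions appear in [2], [9], [14]. These criteria are only sufficient, and they restrict the size of the first step. The restriction remains when F″ is constant, as it is for the Chandrasekhar equation treated in [1].

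In one variable more is known. The exact convergence domains for quadratic equations go back to Schröder [19] and Cayley [4], and global theorems for (2) are given in [8], [16]. Matrix iterations reduce to this case when the initial guess commutes with the data [11]. For Newton's method there is also a global theory in ordered spaces, due to Vandergraft [20], Kleinman [13], and Damm and Hinrichsen [6]. It rests on the fact that, for convex F, the residual after a Newton step has a sign. The residual after a step of (2) need not have one, and we know of no counterpart of that theory for (2).

We supply one for quadratic operators whose local inverses are concave on a component of the set where F′ is invertible. If this component contains $x^*$, it is exactly the convergence domain (Theorem 2). The proof shows that a step cannot cross the boundary of the component in either direction, and that the Newton points attached to the iterates decrease. An average over signs then gives convergence in norm, without compactness.

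Theorem 3 applies this to Riccati equations and gives Kleinman's theorem for (2), together with its converse. We also treat operator square roots from noncommuting starting points, and the quadrature discretizations of the equation in [1]. The restriction to quadratic operators cannot simply be dropped (Remark 3). Our results concern where (2) converges, and we do not claim that it is cheaper than Newton's method.

## 2. Convergence Analysis

Throughout, F is *quadratic*: there is a bounded symmetric bilinear operator $B=\frac12F''$ with

$$F(x+h)=F(x)+F'(x)h+B(h,h),\qquad F'(x+h)=F'(x)+2B(h,\cdot). \tag{3}$$

A point x is *regular* if F′(x) has a bounded inverse. We then write $N(x)=x-F'(x)^{-1}F(x)$.

For quadratic operators the classical result takes the following form (see [12], [17] and [1, Theorem 1]). We shall not use it.

**Theorem 1.** *If $x_0$ is regular and*

$$4\,\|F'(x_0)^{-1}B\|\,\|F'(x_0)^{-1}F(x_0)\|\le1, \tag{4}$$

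*then (2) is well defined and converges to a solution of (1).*

**Example 1.** Let E be the space of bounded self-adjoint operators on a Hilbert space, and let $F(X)=X^2-C$, where $C\ge0$ and $C\ne0$. Take $X_0=\varepsilon W$ with W positive and invertible. The left side of (4) grows like $\varepsilon^{-2}$ as $\varepsilon\to0$, so Theorem 1 does not apply. If $WC\ne CW$, the scalar theory does not apply either. Remark 2 will settle this example for all W and all $\varepsilon>0$.

We order E as follows. Fix a set S of linear functionals with $\|x\|=\sup_{\ell\in S}|\ell(x)|$ for all x, and write $x\le y$ if $\ell(x)\le\ell(y)$ for all $\ell\in S$. Then

$$-y\le x\le y\quad\Longrightarrow\quad\|x\|\le\|y\|. \tag{5}$$

For continuous functions we take the point evaluations. For self-adjoint operators we take the functionals $X\mapsto\langle X\xi,\xi\rangle$ with $\|\xi\|=1$. Every closed normal cone arises in this way after an equivalent renorming, because its dual cone is generating [18, Chapter V].

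A nonempty open set $D\subseteq E$ is called a *concave branch* of F if

- (a) every point of D is regular, and no point of ∂D is regular;
- (b) $F'(x)^{-1}B(h,h)\ge0$ for all $x\in D$ and $h\in E$.

Condition (a) says that D is a union of components of the set of regular points. Condition (b) says that the local inverses of F on D are concave. The set D need not be convex or bounded.

We treat (2) as a member of the Chebyshev–Halley family [10]. For a real parameter β, a *step* from x to $x_+$ consists of vectors u and v such that

$$F'(x)u=-F(x),\qquad F'(m)v=B(u,u),\qquad x_+=y-v, \tag{6}$$

where $y=x+u$ and $m=x+\beta u$. An *orbit* is a sequence $\{x_n\}$ of successive steps.

For β = 1/2 the operator F′(m) is the bracket in (2), and $F'(m)(u-v)=-F(x)$. Thus (6) is (2) whenever the inverses exist. The value β = 0 gives Chebyshev's method, and β = 1 gives two Newton steps.

By (3), the first equation in (6) implies

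$$F(y)=B(u,u). \tag{7}$$

Suppose $F(x^*)=0$, and put $e=x-x^*$ and $f=y-x^*$. Then the two linear equations in (6) are equivalent to

$$F'(x)f=B(e,e), \tag{8}$$

$$F'(m)(x_+-x^*)=B\big(2(1-\beta)e+(2\beta-1)f,\ f\big). \tag{9}$$

This follows from the identities $F'(x)e=F(x)+B(e,e)$ and $F'(m)f-F(y)=B(2(m-x^*)-f,f)$.

Finally, define the polar form

$$P(a,c)=F(a)+\tfrac12F'(a)(c-a)=F(0)+\tfrac12F'(0)(a+c)+B(a,c). \tag{10}$$

It is symmetric and affine in each argument, and $P(a,a)=F(a)$.

In the next three lemmas D is a concave branch. The first uses an approximate version of the positive null functionals familiar from the theory of Newton's method [6].

**Lemma 1.** *Let $z\in\partial D$ and $c\in E$. Then $P(z,c)$ is not a finite convex combination $\sum_i\lambda_iF(a_i)$ in which some regular point $a_i$ has positive weight.*

**Proof.** Choose $z_j\in D$ with $z_j\to z$. Since z is not regular, the Banach lemma gives $\|F'(z_j)^{-1}\|\to\infty$. Since S determines the norm, there are $\ell_j\in S$ with $c_j=\|\ell_jF'(z_j)^{-1}\|\to\infty$. Put $\varphi_j=c_j^{-1}\ell_jF'(z_j)^{-1}$. Then

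$$\|\varphi_j\|=1,\qquad\|\varphi_jF'(z)\|\le c_j^{-1}+2\|B\|\,\|z-z_j\|\to0 .$$

By (b), the bilinear forms $\varphi_jB$ are positive semidefinite.

Suppose that $P(z,c)=\sum_i\lambda_iF(a_i)$, with $a_1$ regular and $\lambda_1>0$. Expanding both sides at z gives

$$\sum_i\lambda_iB(a_i-z,a_i-z)=F'(z)\Big[\tfrac12(c-z)-\sum_i\lambda_i(a_i-z)\Big].$$

Apply $\varphi_j$. The right side tends to zero and every term on the left is nonnegative, so $\varphi_jB(a_1-z,a_1-z)\to0$. By the Cauchy–Schwarz inequality,

$$\|\varphi_jB(a_1-z,\cdot)\|^2\le\|B\|\;\varphi_jB(a_1-z,a_1-z)\to0 .$$

Hence $\|\varphi_jF'(a_1)\|\to0$ by (3). This contradicts $1=\|\varphi_j\|\le\|\varphi_jF'(a_1)\|\,\|F'(a_1)^{-1}\|$. ∎

**Lemma 2.** *Let $F(x^*)=0$ and $1/2\le\beta\le3/2$. Assume either that $x^*\in D$, or that $x\in D$ and $\beta<3/2$. If the first equation in (6) holds, then the segment $[x,m]$ does not meet ∂D. If all of (6) holds, then neither does $[m,x_+]$.*

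**Proof.** Let $z=x+\tau u$ with $0<\tau\le\beta$. Then

$$P(z,x)=P(x,z)=\big(1-\tfrac\tau2\big)F(x)+\tfrac\tau2F(x^*).$$

Both weights are positive and one of $x,x^*$ is regular, so $z\notin\partial D$ by Lemma 1. Also $x\notin\partial D$. This is clear if $x\in D$. If $x^*\in D$, it follows from Lemma 1 and $P(x,x+2u)=0=F(x^*)$.

For the second segment, (3) and (6) give

$$F(m)=(1-\beta)F(x)+\beta^2B(u,u),\qquad F(x+2u)=-F(x)+4B(u,u),$$

$$F'(m)(x_+-m)=-(1-\beta)F(x)+\big(2\beta(1-\beta)-1\big)B(u,u).$$

Hence $P(m,x_+)=\frac{1-\beta}2F(x)+(\beta-\frac12)B(u,u)$, which can be written as

$$P(m,x_+)=\frac{3-2\beta}8F(x)+\frac{2\beta-1}8F(x+2u)+\frac34F(x^*). \tag{11}$$

This is a convex combination. Under either assumption of the lemma, a regular point has positive weight in it. If $z=(1-\tau)m+\tau x_+$ with $0<\tau\le1$, the same is then true of

$$P(z,m)=(1-\tau)F(m)+\tau P(m,x_+).$$

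Lemma 1 gives $z\notin\partial D$. ∎

For matrix Riccati equations, stability along the Newton direction is known [3]. Positivity of a polar form was used by Wilson [21] for Newton's method in spectral factorization. The passage from m to $x_+$ depends on (11).

**Lemma 3.** *Let $1/2\le\beta\le3/2$, and let (6) hold with $m,x_+\in D$. Then*

$$0\le v\le\tfrac32\big(y-N(x_+)\big).$$

**Proof.** Condition (b) at m gives $v\ge0$. Since $y=x_++v$, equations (3) and (7) give

$$F'(x_+)\big(y-N(x_+)\big)=F(x_+)+F'(x_+)v=B(u,u)-B(v,v).$$

Put $\gamma=2(1-\beta)$, so that $|\gamma|\le1$. Since $x_+-m=\frac\gamma2u-v$, we also have

$$F'(x_+)v=B(u,u)+\gamma B(u,v)-2B(v,v).$$

Subtracting twice the second identity from three times the first yields

$$F'(x_+)\Big[3\big(y-N(x_+)\big)-2v\Big]=B(u-\gamma v,u-\gamma v)+(1-\gamma^2)B(v,v). \tag{12}$$

Now apply (b) at $x_+$. ∎

**Remark 1.** Concave branches arise under hypotheses of the kind used for Newton's method in [6]. Suppose that

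- some $\mathbf 1\in E$ satisfies $\ell(\mathbf 1)=1$ for all $\ell\in S$;
- $B(h,h)\ge0$ for all h;
- $e^{-tF'(x)}$ is a positive operator for all $x\in E$ and $t\ge0$.

Then the set

$$D=\{x:\ \|e^{-tF'(x)}\|\to0\text{ as }t\to\infty\}$$

is a concave branch, provided that it is nonempty.

Indeed, D is open, and on D the operator $F'(x)^{-1}=\int_0^\infty e^{-tF'(x)}dt$ is positive. This gives (b). Suppose that some $z\in\partial D$ is regular. By continuity, $g=F'(z)^{-1}\mathbf 1\ge0$. Put $c=\|g\|$ and $T(t)=e^{-tF'(z)}$. Since $g\le c\mathbf 1$,

$$\frac d{dt}T(t)g=-T(t)\mathbf 1\le-c^{-1}T(t)g .$$

Applying each $\ell\in S$ shows that $\|T(t)g\|\le ce^{-t/c}$. As T(t) is positive, $\|T(t)\|=\|T(t)\mathbf 1\|=\|F'(z)T(t)g\|\to0$. Thus $z\in D$, which is impossible because D is open. This proves (a).

The main result follows.

**Theorem 2.** *Let F be quadratic, let D be a concave branch of F, and let $x^*\in E$ be a zero of F. Let $1/2\le\beta\le3/2$, with $\beta<3/2$ if $x^*\notin D$.*

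*(i) Every $x_0\in D$ has exactly one orbit. It stays in D, and all the linear operators in (6) are invertible along it. With $y_n=N(x_n)$ and $r_n=\|y_n-x^*\|$, we have for all $n\ge0$*

$$x^*\le y_{n+1}\le\tfrac13(y_n+2x_{n+1})\le y_n,\qquad\|x_{n+1}-x^*\|\le r_n. \tag{13}$$

*Moreover, for all $p\in D$ and $k\ge1$,*

$$r_{n+k}\le\|N(p)-x^*\|+\frac{\|F'(p)^{-1}B\|}k\,r_n^2. \tag{14}$$

*(ii) Suppose $x^*\in D$. Then $x^*$ is the only zero in D, and a point $x_0\in E$ has an orbit converging to $x^*$ if and only if $x_0\in D$. In that case, with $b=\|F'(x^*)^{-1}B\|$ and $n_0=\lceil8br_0\rceil+5$,*

$$2b\,\|x_{n_0+k}-x^*\|\le4^{-3^k}\qquad(k\ge0). \tag{15}$$

*(iii) Suppose $\dim E<\infty$. Then F has a greatest zero, and every orbit starting in D converges to it, even if this zero is not regular.*

**Proof.** (i) Let $x\in D$. By Lemma 2, $m\in D$, so the step from x exists and is unique. By Lemma 2 again, $x_+\in D$. This proves the assertions about the orbit.

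Let $u_n,v_n$ be the vectors of the step from $x_n$, and put $\delta_n=y_n-y_{n+1}$. From (8) and (b) we get $y_n\ge x^*$. Lemma 3 then gives

$$0\le v_n\le\tfrac32\delta_n\le\tfrac32(y_n-x^*). \tag{16}$$

Since $x_{n+1}=y_n-v_n$, the order relations in (13) follow. So does

$$-\tfrac12(y_n-x^*)\le x_{n+1}-x^*\le y_n-x^*.$$

By (5), $\|x_{n+1}-x^*\|\le r_n$ and $r_{n+1}\le r_n$.

Next, $u_{j+1}=y_{j+1}-x_{j+1}=v_j-\delta_j$, so (16) gives

$$-\delta_j\le u_{j+1}\le\delta_j. \tag{17}$$

Consider the $2^k$ sums $\sigma=\pm u_{n+1}\pm\dots\pm u_{n+k}$. Because $\delta_n+\dots+\delta_{n+k-1}\le y_n-x^*$, relations (17) and (5) show that each satisfies $\|\sigma\|\le r_n$. The mixed terms cancel when we average over the signs:

$$2^{-k}\sum_\sigma B(\sigma,\sigma)=\sum_{j=n+1}^{n+k}B(u_j,u_j).$$

Now let $p\in D$. By (7) and (3),

$$B(u_j,u_j)=F(y_j)=F'(p)\big(y_j-N(p)\big)+B(y_j-p,y_j-p).$$

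Condition (b) therefore gives $y_j-N(p)\le F'(p)^{-1}B(u_j,u_j)$. Sum over $n<j\le n+k$ and use $y_j\ge y_{n+k}$. We obtain

$$0\le y_{n+k}-x^*\le N(p)-x^*+\frac1{k\,2^k}\sum_\sigma F'(p)^{-1}B(\sigma,\sigma),$$

and (14) follows from (5).

(ii) Let $x_0\in D$. Taking $p=x^*$ in (14) gives $r_k\le br_0^2/k$. Hence $x_n\to x^*$ by (13). Any zero in D has a constant orbit, and so equals $x^*$.

Conversely, suppose that some orbit converges to $x^*$. Then $x_n\in D$ for large n. By Lemma 2, $x_0$ is joined to $x_n$ by a polygonal path that avoids ∂D. Hence $x_0\in D$.

To prove (15), put $t_n=br_n$, so that $t_{n+k}\le t_n^2/k$. If $t_n\le2^i$ for an integer $i\ge0$, then $t_{n+2^{i+1}}\le2^{i-1}$. Let I be the least nonnegative integer with $t_0\le2^I$. After $2^{I+2}-2$ steps we have $t_n\le1/2$, and after two more we have $t_n\le1/8$. Since $2^{I+2}\le\max(4,8t_0)\le n_0-1$, it follows that $b\|x_{n_0}-x^*\|\le1/8$.

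Consider any step with $\varepsilon=b\|e\|\le1/8$, and put $\eta=b\|f\|$ and $\varepsilon_+=b\|x_+-x^*\|$. Apply $F'(x^*)^{-1}$ to (8) and (9), and note that $m-x^*=(1-\beta)e+\beta f$. This gives

$$\eta\le\frac{\varepsilon^2}{1-2\varepsilon}\le\frac43\varepsilon^2\le\frac\varepsilon6,\qquad\varepsilon_+\le\frac{(\varepsilon+2\eta)\eta}{1-\varepsilon-3\eta}\le4\varepsilon^3 .$$

Thus $2\varepsilon_+\le(2\varepsilon)^3$, and (15) follows by induction.

(iii) For every $\ell\in S$ the sequence $\ell(y_n)$ is nonincreasing and bounded below. In finite dimensions S spans the dual space, so $y_n$ converges to some $\bar y$. Then $\delta_n\to0$, and (17) gives $u_n\to0$. Hence $x_n\to\bar y$, and $F(\bar y)=0$ by (7). Finally, (8) and (b) apply to every zero of F, so every zero lies below each $y_n$, and hence below $\bar y$. ∎

**Remark 2.** In Example 1 we have $e^{-tF'(X)}Z=e^{-tX}Ze^{-tX}$. By Remark 1, the positive invertible operators form a concave branch.

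Take $x^*=C^{1/2}$ and $p=C^{1/2}+tI$ with $t>0$. Then $\|F'(p)^{-1}B\|\le1/(2t)$. By (8), $N(p)-x^*=t^2(2p)^{-1}$, which has norm at most t/2. So (14) gives

$$r_{n+4}\le\inf_{t>0}\Big(\frac t2+\frac{r_n^2}{8t}\Big)=\frac{r_n}2 .$$

Consequently, from every positive invertible $X_0$,

$$\|X_{n+1}-C^{1/2}\|\le2^{-\lfloor n/4\rfloor}r_0 .$$

The rate does not depend on the dimension, on C or on $X_0$, and C may be singular. If C is invertible, (15) applies as well.

For β = 1/2, direct computation from (6) gives $F'(m)(3X-X_+)=4X^2$ and $F'(m)(3X_+-X)=4C$. Hence

$$\tfrac13X_n\le X_{n+1}\le3X_n .$$

In contrast, the first Newton iterate from $X_0=\varepsilon W$ has norm of order $1/\varepsilon$.

**Remark 3.** The hypotheses on β and F in Theorem 2 cannot be omitted.

*The range of β is sharp.* Let $F(x)=x^2-1$ and $D=(0,\infty)$. Identity (11) holds for every real β, and here it reads

$$8mx_+=(3-2\beta)x^2+6+(2\beta-1)x^{-2}.$$

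If $\beta\notin[1/2,3/2]$, the right side vanishes at some $x\in D$ with $x\ne1$. Then either $m=0$ and this step does not exist, or $x_+=0$ and the next step does not exist. The method of tangent hyperbolas is thus an endpoint of the admissible range.

*The operator cannot be an arbitrary convex one.* The function $F(x)=x+x^{10}/10$ satisfies (a) and $F''/F'\ge0$ on $D=(-1,\infty)$, and $F(0)=0$. But $2F'^2-FF''$ equals 2 at 0 and −1.9 at 1. So (2) is undefined at some point of D.

*Condition (b) is needed.* For $z^2-1$ on $\mathbf C=\mathbf R^2$, the regular points form a single component, which contains both zeros.

**Remark 4.** Here are two further equations covered by Theorem 2.

The first is Wonham's equation of stochastic control [22]. On Hermitian matrices let

$$F(X)=XGX-A^*X-XA-\Pi(X)-Q,$$

where $G\ge0$, $Q=Q^*$, and Π is a positive linear map, possibly zero. The operator $-F'(X)$ is the sum of Π and a Lyapunov operator, so it generates a positive semigroup. Apply Remark 1 and Theorem 2(iii). If there is any Hermitian solution, then (2) converges to the greatest one from every $X_0$ for which the spectrum of $F'(X_0)$ lies in the open right half-plane.

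The second is $-\Delta x+x^2=g$, with g continuous and zero boundary values on a smooth bounded domain. On the continuous functions put $F(x)=x+(-\Delta)^{-1}(x^2-g)$. Let D consist of those x for which the first Dirichlet eigenvalue of $-\Delta+2x$ is positive. This eigenvalue vanishes on ∂D, so (a) follows from the Fredholm alternative. Since $F'(x)^{-1}B(h,h)=(-\Delta+2x)^{-1}h^2$, (b) is the maximum principle.

We turn to Riccati equations with a possibly unbounded linear part. Let E again be the space of bounded self-adjoint operators on a real or complex Hilbert space. Let A generate a strongly continuous semigroup, and let $G,Q\in E$ with $G\ge0$. Consider

$$A^*X+XA-XGX+Q=0. \tag{18}$$

Call $X\in E$ *stabilizing* if the semigroup $T_X$ generated by $A-GX$ is exponentially stable. Put

$$\Lambda_XW=-(A-GX)^*W-W(A-GX).$$

All these expressions are understood as forms on the domain of A. For (18), the method of tangent hyperbolas consists of the two Lyapunov equations

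$$\Lambda_{X_n}Y_n=Q+X_nGX_n,\qquad\Lambda_{(X_n+Y_n)/2}\,X_{n+1}=Q+\tfrac12(X_nGY_n+Y_nGX_n). \tag{19}$$

**Theorem 3.** *Assume that (18) has a stabilizing solution $\hat X$. If $X_0$ is stabilizing, then equations (19) have unique solutions in E, every $X_n$ is stabilizing, and $X_n\to\hat X$ cubically in the operator norm. If $X_0\in E$ is not stabilizing, then no sequence in E satisfying (19) converges to $\hat X$ in norm.*

**Proof.** We use three standard facts [5].

- Exponential stability is preserved by small bounded perturbations, and $T_X(t)$ is norm continuous in X, uniformly on bounded intervals of t.
- If X is stabilizing and $Z\in E$, then $L_XZ=\int_0^\infty T_X(t)^*ZT_X(t)\,dt$ is the unique bounded solution W of $\Lambda_XW=Z$.
- If $\int_0^\infty\|T_X(t)\xi\|^2dt<\infty$ for every ξ, then X is stabilizing (Datko [7]).

Put $L=L_{\hat X}$ and define

$$B(U,V)=\tfrac12L(UGV+VGU),\qquad F(X)=X-\hat X+B(X-\hat X,X-\hat X).$$

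Let $K_XW=(X-\hat X)GW+WG(X-\hat X)$. Then $F'(X)=I+LK_X$ and $\Lambda_X=\Lambda_{\hat X}+K_X$. Hence, for all $X,W,Z\in E$,

$$\Lambda_XW=Z\iff F'(X)W=LZ. \tag{20}$$

By (18), $\Lambda_X\hat X=Q+XG\hat X+\hat XGX-\hat XG\hat X$ for every X. Subtract this from the two equations (19), taking $X=X_n$ and $X=(X_n+Y_n)/2$ respectively, and apply (20). The results are exactly (8) and (9) with β = 1/2. So the solutions of (19) are the orbits of F. By Theorem 2, it remains to show that the open set D of stabilizing operators is a concave branch.

Let $X\in D$. By (20), F′(X) is injective and $F'(X)L_X=L$. It is also surjective, because $F'(X)(I-L_XK_X)=I$. Thus X is regular, and

$$F'(X)^{-1}B(U,U)=L_X(UGU)\ge0 .$$

Suppose that some $Z\in\partial D$ is regular, and choose $Z_j\in D$ with $Z_j\to Z$. The operators $L_{Z_j}I=F'(Z_j)^{-1}LI$ are then bounded in norm by a constant c. This means that

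$$\int_0^\infty\|T_{Z_j}(t)\xi\|^2dt\le c\|\xi\|^2 .$$

By Fatou's lemma the same bound holds for $T_Z$. Datko's theorem gives $Z\in D$, a contradiction. ∎

Our last example is the equation of [1, Example 2], discretized by quadrature. In [1] the integral equation is treated for λ = 1/4 and $x_0=1$.

**Example 2.** Take nodes $s_1,\dots,s_d\in(0,1]$, positive weights $w_i$ with sum 1, and $0<\lambda<1/2$. Define H on $\mathbf R^d$ by

$$H(x)_i=x_i-1-\lambda x_i\sum_j\frac{s_i}{s_i+s_j}w_jx_j .$$

The iteration $x\mapsto x-H(x)$, started at 0, is increasing. It maps $\mu=\sum_iw_ix_i$ to $1+\lambda\mu^2/2$, so it is bounded. Its limit is a positive zero $x^*$ with $\lambda\sum_iw_ix_i^*=1-\sqrt{1-2\lambda}<1$.

We claim that (2), started at $x\in\mathbf R^d$, is well defined and converges to $x^*$ if and only if

$$\lambda\sum_i\frac{w_ix_i}{1+\zeta s_i}\ne1\qquad\text{whenever }\operatorname{Re}\zeta\ge0. \tag{21}$$

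For $x\ge0$ this condition is simply $\lambda\sum_iw_ix_i<1$. In particular, $x^*$ satisfies it.

To prove the claim we use the known link with Riccati equations (compare [15]). Put $J=\operatorname{diag}(1/s_i)$ and $c_i=w_i/s_i$, and let R(x) be the matrix with entries $x_ix_js_is_j/(s_i+s_j)$. The map $\pi X=-\lambda Xc$ takes the symmetric matrices onto $\mathbf R^d$. Write $x=\mathbf 1+\pi X$ and $F(X)=X+R(x)$. Then $H(x)=\pi F(X)$, and the operators

$$H'(x)=I+\pi R'(x),\qquad F'(X)=I+R'(x)\pi$$

are invertible together. Hence (2) is well defined for H exactly when it is for F, and the iterates correspond under $x=\mathbf 1+\pi X$.

Since $JR(x)+R(x)J=xx^T$, the matrix $-JF(X)-F(X)J$ is the left side of (18) with

$$A=-J+\lambda c\mathbf 1^T,\qquad G=\lambda^2cc^T,\qquad Q=-\mathbf 1\mathbf 1^T .$$

Composing F with an invertible linear map does not change (2). Moreover $A-GX=-J+\lambda cx^T$, whose characteristic polynomial is

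$$\prod_i\Big(\zeta+\frac1{s_i}\Big)\cdot\Big(1-\lambda\sum_i\frac{w_ix_i}{1+\zeta s_i}\Big).$$

So X is stabilizing exactly when (21) holds, and $\hat X=-R(x^*)$ is a stabilizing solution.

If the starting vector satisfies (21), Theorem 3 gives convergence to $x^*$. Conversely, if the iterates converge to $x^*$, then the corresponding matrices $X_n$ are stabilizing for large n. By Lemma 2 so is $X_0$, and the starting vector satisfies (21).
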